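# Exact complexity of the accelerated cubic Newton method without restarts on strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nesterov's accelerated cubic Newton method, with its original parameters and without restarts, on $\sigma$-strongly convex functions with $L$-Lipschitz Hessian. Let $R$ bound the initial distance to the solution, and let $\kappa=LR/\sigma$ be large. We prove that the worst-case residual, over all dimensions, is of order $LR^3/k^3$ for $k\le c\kappa^{3/7}$ and of order $LR^3\kappa/k^8$ for $k\ge C\kappa^{3/7}$. Moreover, the rate is exactly $k^{-8}$ on every function of this class, from every non-optimal starting point close enough to the solution. In the worst case, the method needs $\Theta(\kappa^{1/2})$ iterations to reach the region of quadratic convergence. Its monotone modification, which Nesterov gave as an example of a fake acceleration, needs only $\Theta(\kappa^{3/7})$. The lower bounds with exponent $3/7$ come from a spiral trajectory in a space whose dimension may grow with $\kappa$.

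**Keywords:** convex optimization, cubic regularization, estimate sequences, restarts, worst-case complexity, lower bounds.

## 1 Introduction

**Motivation.** In [11], Nesterov accelerated the cubic Newton method of [13] from the rate $O(k^{-2})$ to $O(k^{-3})$. We refer to his method (4.8) as scheme $\mathcal A$.

For a strongly convex objective, the main work is to reach the region
$$\mathcal Q=\left\{x:\ f(x)-f^*\le \frac{\sigma^3}{2L^2}\right\},$$
where the basic method converges quadratically. The basic method gets there in $O((LD_0/\sigma)^{1/2})$ iterations, where $D_0$ is the radius of the initial level set. Scheme $\mathcal A$ gets there in $O(\kappa^{1/3})$ iterations if it is restarted on a schedule computed from $\sigma$ and $R$.

Section 7 of [11] considers a monotone variant without restarts, which we call scheme $\mathcal B$. It satisfies a bound of order $k^{-8}$. However, this bound only guarantees entry into $\mathcal Q$ after $O(\kappa^{3/4})$ iterations, and the scheme is presented as a *fake acceleration*.

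The oracle complexity of these problems is now known. The optimal exponent of $\kappa$ is $2/7$ [1]. It is attained by restarting methods of Monteiro–Svaiter type [10, 4, 8]. Further bounds on the time needed to enter $\mathcal Q$ are given in [5], and the uniformly convex class of [11, Section 5] was recently settled in [2].

These results do not tell us how schemes $\mathcal A$ and $\mathcal B$ themselves behave. The first-order counterpart of $\mathcal A$ converges linearly without restarts [9], whereas Nesterov's accelerated higher-order schemes were found to be slow in the experiments of [7]. To our knowledge, no matching bounds for $\mathcal A$ or $\mathcal B$ on strongly convex functions were known.

We prove such bounds. For large $\kappa$, the worst value of $(f(x_k)-f^*)/(LR^3)$ in scheme $\mathcal A$, over all dimensions, is
$$\Theta(k^{-3})\quad\text{for }k\le c\kappa^{3/7},\qquad\qquad \Theta(\kappa k^{-8})\quad\text{for }k\ge C\kappa^{3/7}. \tag{1.1}$$
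Thus strong convexity does not improve the guarantee during the first $c\kappa^{3/7}$ iterations. The guarantee then improves by a factor of order $\kappa^{8/7}$ while $k$ grows by a constant factor.

The rate $k^{-8}$ therefore holds for the unmodified scheme, with a constant smaller by a factor of order $\kappa^2$ than in [11, (7.5)], and it cannot be improved. It follows that $\mathcal A$ needs $\Theta(\kappa^{1/2})$ iterations to enter $\mathcal Q$. For $\mathcal B$ we obtain $\Theta(\kappa^{3/7})$, so its acceleration is real, although weaker than that of scheduled restarts.

**Contents.** In Section 2 we describe the schemes and a potential of the usual form [18]. In Section 3 we prove the upper bounds. The use of slack in the accelerated inequality to control gradients appears in [6], and the argument for $\mathcal B$ follows the idea of [12] of running basic steps after accelerated ones. In Section 4 we show that the rate $k^{-8}$ is exact.

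Section 5 contains the main construction. We prescribe a trajectory and then interpolate a function, in the spirit of [17, 3]. The trajectory is built from a screw line in Hilbert space [15], and the interpolant uses Gaussian smoothing [14]. In Section 6 we combine the bounds, and Section 7 contains some remarks.

**Notation.** All spaces are Euclidean. The class $\mathcal P(\kappa)$ consists of all finite-dimensional problems in which $f$ is $\sigma$-strongly convex, $\nabla^2f$ is $L$-Lipschitz, $\|x_0-x^*\|\le R$ and $LR/\sigma=\kappa$. The numbers $\sigma,L,R$ are bounds and need not be the best constants of $f$. The schemes use only $L$. We write
$$\mathcal E_k=\frac{f(x_k)-f^*}{LR^3}.$$
The letters $c,C$ denote positive absolute constants. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless we say otherwise.

## 2 Two schemes and their potential

Let
$$T_M(x)=\arg\min_y\left[\langle\nabla f(x),y-x\rangle+\tfrac12\langle\nabla^2f(x)(y-x),y-x\rangle+\tfrac M6\|y-x\|^3\right].$$
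Put
$$A_k=\tfrac{k(k+1)(k+2)}6,\qquad a_k=A_{k+1}-A_k,\qquad \alpha_k=\tfrac{a_k}{A_{k+1}}=\tfrac3{k+3},\qquad d(x)=2L\|x-x_0\|^3.$$
Both schemes start from $x_1=T_L(x_0)$ and $v_1=x_0$. For $k\ge1$ they compute
$$\begin{aligned}
y_k&=(1-\alpha_k)x_k+\alpha_kv_k,& u_{k+1}&=T_{2L}(y_k),\\
g_{k+1}&=\nabla f(u_{k+1}),&\nabla d(v_{k+1})&=\nabla d(v_k)-a_kg_{k+1}.
\end{aligned}\tag{2.1}$$
The last equation is the optimality condition for the estimate function of [11].

- Scheme $\mathcal A$ sets $x_{k+1}=u_{k+1}$.
- Scheme $\mathcal B$ sets $x_{k+1}=T_{2L}(\hat x_k)$, where $\hat x_k\in\{x_k,u_{k+1}\}$ has the smaller value of $f$.

Denote $r_k=\|y_k-u_{k+1}\|$. The schemes are invariant under translation and scaling. Hence, up to the end of the proof of Theorem 3, we may assume that
$$L=1,\qquad x^*=0,\qquad f^*=0,\qquad \|x_0\|=1,\qquad \sigma=1/\kappa .$$
Then
$$\|x\|^2\le2\kappa f(x),\qquad f(x)\le\tfrac\kappa2\|\nabla f(x)\|^2,\qquad \|x\|\le\kappa\|\nabla f(x)\|. \tag{2.2}$$

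Let $u=T_2(y)$, $r=\|y-u\|$ and $g=\nabla f(u)$. The optimality condition for $u$ gives
$$\|g-r(y-u)\|\le\tfrac12r^2,\qquad\text{so that}\qquad \tfrac12r^2\le\|g\|\le\tfrac32r^2,\quad\langle g,y-u\rangle\ge\tfrac12r^3. \tag{2.3}$$
We also use Lemma 6 and inequalities (3.4) and (3.8) of [11], which in our setting read
$$\langle g,y-u\rangle\ge\sqrt{\tfrac23}\,\|g\|^{3/2},\qquad \|\nabla f(x_1)\|\le\|x_1-x_0\|^2,\qquad f(x_1)\le\tfrac13. \tag{2.4}$$

Define
$$D(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle,\qquad \beta(v)=D(0,v),\qquad s(v)=\nabla d(v)-\nabla d(0).$$
With $w=\|v-x_0\|$, a direct computation gives
$$\beta(v)=2+w^3+3w(\|v\|^2-1),\qquad \tfrac1{36}\|s(v)\|^2=w\|v\|^2+(1-w)(1-w^3). \tag{2.5}$$
Note that $|1-w|\le\|v\|$. Hence $\|s(v)\|\le6(1+w)\|v\|$. Also $\beta(v)\ge2\|v\|^2$ if $\|v\|\le1$, and $\beta(v)\ge2+(\|v\|-1)^3$ if $\|v\|\ge1$.

We need a slightly better modulus of convexity for $d$ than the one used in [11].

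**Lemma 1** *For all $x,y$ we have $D(x,y)\ge2(2-\sqrt2)\|x-y\|^3$.*

**Proof:** For $z\neq0$,
$$\langle\nabla^2d(x_0+z)h,h\rangle=6\left(\|z\|\|h\|^2+\frac{\langle z,h\rangle^2}{\|z\|}\right)\ge12\|h\|\,|\langle z,h\rangle|.$$
Taking $h=x-y$, we get
$$D(x,y)\ge12\|h\|^3\min_{\tau_0}\int_0^1(1-\tau)|\tau-\tau_0|\,d\tau .$$
The minimum is attained at $\tau_0=1-1/\sqrt2$ and equals $(2-\sqrt2)/6$. □

**Lemma 2** *In both schemes, the potential $\Phi_k=A_kf(x_k)+\beta(v_k)$ satisfies*
$$\Phi_1\le\tfrac73,\qquad \Phi_k-\Phi_{k+1}\ge\tfrac1{30}A_{k+1}r_k^3 .$$

**Proof:** We have $\Phi_1=f(x_1)+2\le\frac73$. Write $g=g_{k+1}$ and $u=u_{k+1}$. By convexity and (2.1),
$$\begin{aligned}A_kf(x_k)&\ge A_{k+1}f(u)+A_{k+1}\langle g,y_k-u\rangle-a_k\langle g,v_k\rangle,\\
\beta(v_{k+1})&=\beta(v_k)-a_k\langle g,v_k\rangle+D(v_k,v_{k+1}).\end{aligned}$$
Since $f(x_{k+1})\le f(u)$, it follows that
$$\Phi_k-\Phi_{k+1}\ge A_{k+1}\langle g,y_k-u\rangle-D(v_k,v_{k+1}).$$
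Further, $D(v_k,v_{k+1})=a_k\langle g,v_k-v_{k+1}\rangle-D(v_{k+1},v_k)$. Using Lemma 1, (2.4) and $A_{k+1}\ge\frac{\sqrt2}3a_k^{3/2}$, we obtain
$$D(v_k,v_{k+1})\le\frac{2(a_k\|g\|)^{3/2}}{3\sqrt{6(2-\sqrt2)}}\le\frac{14}{15}A_{k+1}\langle g,y_k-u\rangle .$$
It remains to apply (2.3). □

In particular, $f(x_k)\le14/k^3$. Writing $s_k=s(v_k)$, we also get
$$\|v_k\|+\|s_k\|\lesssim\Phi_k^{1/2},\qquad \beta(v_k)\le\langle s_k,v_k\rangle. \tag{2.6}$$

## 3 Upper bounds

We first show that strong convexity eventually forces the potential to decrease.

**Lemma 3** *Let $\kappa\ge1$ and $n\ge C\kappa^{3/7}$. Then scheme $\mathcal A$ satisfies $\Phi_{2n}\lesssim n^{-2}$.*

**Proof:** Fix $P\le\frac73$. The indices $k\in[n,2n]$ with $P/2<\Phi_k\le P$ form an interval $[i,j]$. Let us bound its length $l=j-i$. All sums below are over $i\le k<j$.

Put $\nu=\kappa/n$ and $q_k=nr_k$. By Lemma 2, $\sum q_k^3\lesssim P$. On $[i,j]$ we have $\|s_k\|\lesssim\sqrt P$ and $\|x_k\|\lesssim(\kappa P/n^3)^{1/2}$. Therefore
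$$A_{k+1}f(x_{k+1})\le A_{k+1}\langle g_{k+1},x_{k+1}\rangle\lesssim q_k^2\sqrt{\nu P}. \tag{3.1}$$
To estimate the other part of the potential, we use the following consequence of (2.1):
$$\begin{aligned}a_k\langle s_k,v_k\rangle={}&A_{k+1}\langle s_{k+1},x_{k+1}\rangle-A_k\langle s_k,x_k\rangle\\&+a_kA_{k+1}\langle g_{k+1},x_{k+1}\rangle+A_{k+1}\langle s_k,y_k-x_{k+1}\rangle .\end{aligned}$$
Sum these identities and divide by $n^2$. With (2.6) and (3.1), this gives
$$\tfrac12lP\le\sum\Phi_k\lesssim P+P\sqrt\nu+\sqrt{\nu P}\sum q_k^2+\sqrt P\sum q_k .$$
By Hölder's inequality, $\sum q_k^2\lesssim l^{1/3}P^{2/3}$ and $\sum q_k\lesssim l^{2/3}P^{1/3}$. Since $\sqrt\nu=(\nu^{3/4}P^{1/4})^{2/3}(P^{-1/2})^{1/3}$, we conclude that
$$l+1\lesssim\nu^{3/4}P^{1/4}+P^{-1/2}.$$

If $\Phi_{2n}>0$, we add these bounds over the values $P=\frac73\cdot2^{-p}\ge\Phi_{2n}$, $p=0,1,\dots$, and get
$$n\lesssim(\kappa/n)^{3/4}+\Phi_{2n}^{-1/2}.$$
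For $n\ge C\kappa^{3/7}$ the first term is absorbed by the left-hand side. □

**Theorem 1** *Let $\kappa\ge1$. On $\mathcal P(\kappa)$, scheme $\mathcal A$ satisfies $\mathcal E_k\lesssim\kappa/k^8$ for all $k\ge C\kappa^{3/7}$.*

**Proof:** Let $n=\lfloor k/3\rfloor$ and $f_j=f(x_j)$. By Lemma 3, $f_{2n}\lesssim n^{-5}$, and $\|\alpha_jv_j\|\le\delta:=C/n^2$ for all $j\ge2n$. For these $j$, convexity and (2.3) give
$$f_{j+1}\le f((1-\alpha_j)x_j)+\langle g_{j+1},x_{j+1}-y_j+\alpha_jv_j\rangle\le f_j-\tfrac12r_j^3+\tfrac32r_j^2\delta .$$
Also $f_{j+1}\le\frac98\kappa r_j^4$. Put $H=\frac98\kappa(6\delta)^4$. If $f_{j+1}>H$, then $r_j>6\delta$, and so
$$f_j\ge f_{j+1}+c(f_{j+1}/\kappa)^{3/4}. \tag{3.2}$$

Assume that $f_k>H$. By backward induction, (3.2) holds for all $2n\le j<k$. Each of these steps either halves $f_j$ or decreases $f_j^{1/4}$ by at least $c\kappa^{-3/4}$. There are $O(\ln n)$ steps of the first kind, and $O(\kappa^{3/4}n^{-5/4})=O(n^{1/2})$ of the second kind. For large $n$ this contradicts $k-2n\ge n$. Hence $f_k\le H\lesssim\kappa/k^8$. □

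**Theorem 2** *Let $\kappa\ge1$. On $\mathcal P(\kappa)$, scheme $\mathcal B$ enters $\mathcal Q$ within $O(\kappa^{3/7})$ iterations and stays there.*

**Proof:** Let $n=\lceil\kappa^{3/7}\rceil$. By Lemma 2, $r_j^3\lesssim n^{-4}$ for some $j\in[n,2n)$. The scheme is monotone, so
$$f(x_{2n})\le f(u_{j+1})\lesssim\kappa n^{-16/3}.$$
Applying (2.2) and (2.3) to the step $x_{j+1}=T_2(\hat x_j)$, we see that (3.2) holds at every iteration. As long as $f_{j+1}>\frac12\kappa^{-3}$, it implies $f_j^{1/4}-f_{j+1}^{1/4}\gtrsim\kappa^{-3/4}$. Thus $O(1+\kappa n^{-4/3})=O(\kappa^{3/7})$ further iterations suffice. □

## 4 Slow final stage

Near the solution, the point $v_k$ moves by about $\|v_k\|^2$ per iteration. Hence it converges only as $1/k$, and it keeps pulling $y_k$ away from $x^*$. This happens on every problem that is started close enough to its solution.

**Theorem 3** *There is an absolute constant $\kappa_1>0$ with the following property. Let $f$ be $\sigma$-strongly convex with $L$-Lipschitz Hessian, and let $0<\|x_0-x^*\|\le\kappa_1\sigma/L$. Then scheme $\mathcal A$ satisfies*
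$$\|\nabla f(x_k)\|\asymp\frac{L\|x_0-x^*\|^2}{k^4},\qquad k\ge2 .$$
*In particular, $f(x_k)-f^*=\Theta(k^{-8})$, with constants depending on the problem.*

**Proof:** Here $o(1)$ refers to $\kappa\to0$, uniformly in $f$ and $k$. By (2.2) and (2.4), $\|x_1\|\le\sqrt\kappa$ and $f(x_1)\le8\kappa$. Hence $\Phi_1=2+o(1)$, and $\|v_k\|\le1+o(1)$ for all $k$. By Lemma 2, $r_k\le3$, so $\|x_{k+1}\|\le5\kappa r_k$.

Put $S_k=\|s_k\|$. Let us prove by induction that
$$0<S_k\le6,\qquad\|x_k\|\le2\sqrt\kappa\,\alpha_k\|v_k\|. \tag{4.1}$$
This is true for $k=1$. If it holds for $k$, then $y_k-x_{k+1}=\alpha_k(v_k+o(\|v_k\|))$, and (2.3) gives
$$s_{k+1}=s_k-\tfrac92c_k\|v_k\|^2\left(\frac{v_k}{\|v_k\|}+\xi_k\right),\qquad c_k=\frac{(k+1)(k+2)}{(k+3)^2},\quad\|\xi_k\|\le0.51 .$$

In (2.5) we have $w+(1-w)(1-w^3)\ge\frac{229}{256}$, and $S_k\le6$ implies $w\le\sqrt2$. Therefore
$$5.6\|v_k\|\le S_k\le14.5\|v_k\| .$$
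Moreover, $s_k=\bar Hv_k$, where $\bar H$ is an average of Hessians of $d$ and so has condition number at most 2. Hence the cosine of the angle between $s_k$ and $v_k$ is at least $2\sqrt2/3>0.94$.

Let $\mu=\frac92c_k\|v_k\|^2/S_k$, so that $\mu\le0.81$. Then
$$1-1.22\,c_k\|v_k\|\le\frac{S_{k+1}}{S_k}\le\sqrt{1-1.88\mu+\mu^2}+0.51\mu\le1-0.27\mu . \tag{4.2}$$
By convexity, the last inequality needs checking only at $\mu=0$ and $\mu=0.81$.

The upper bound in (4.2) gives $S_2\le5.55$ and $1/S_{k+1}\ge1/S_k+c_k/176$. Since $c_2+\dots+c_{12}>7.6$, we have $S_k\le4.5$ if $k\ge13$. On the other hand, $c_k<0.809$ if $k\le12$. In both cases $c_k\|v_k\|\le0.81$, and the lower bound in (4.2) gives $S_{k+1}\ge S_k/100$. Hence $\|x_{k+1}\|\lesssim\kappa\alpha_{k+1}\|v_{k+1}\|$, and (4.1) holds for $k+1$.

These bounds also show that $1/S_{k+1}-1/S_k\asymp1$. Thus $\|v_k\|\asymp1/k$ and $r_k\asymp1/k^2$. It remains to use (2.3). □

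To match the factor $\kappa$ in Theorem 1, we need an ill-conditioned example.

**Theorem 4** *Let $\kappa$ be large enough, and let $N\ge\kappa^{1/4}$. There is a univariate problem in $\mathcal P(\kappa)$ on which scheme $\mathcal A$ has $\mathcal E_k\gtrsim\kappa/N^8$ for all $k\le N$.*

**Proof:** Take $L=1$, $R=2$, $\sigma=2/\kappa$, $\delta=1/(27N^4)$, $x_0=1$ and
$$f(x)=\delta x+\tfrac\sigma2x^2+\tfrac16\max\{x,0\}^3 .$$
Then $x^*=-\delta/\sigma\ge-1$, and $f(x)-f^*\ge\delta^2/(2\sigma)$ for $x\ge0$. So it suffices to show that $x_k>0$ for $k\le N$.

For $r\ge\sqrt{3\delta}$ define $h(r)=(\sigma^2+3r^2-2\delta)^{1/2}-\sigma$. This is the positive solution of $f'(h)=\frac32r^2$. Therefore $T_2(r+h(r))=h(r)$. On its domain, $h$ satisfies
$$0<h(r)\le2r,\qquad0<h'(r)\le2,\qquad rh'(r)\le3h(r). \tag{4.3}$$
Let us prove that, for $22\le k\le N$,
$$\frac1{2k}\le v_k\le\frac1{10},\qquad x_k=h(r_{k-1}),\qquad\frac13v_k\le\frac{r_{k-1}}{\alpha_{k-1}}\le\frac32v_k . \tag{4.4}$$

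For $\sigma=\delta=0$ we have $x_1=2-\sqrt2$ and $v_1=1$, and the scheme reads
$$x_{k+1}=\frac{3-\sqrt3}2\cdot\frac{kx_k+3v_k}{k+3},\qquad(1-v_{k+1})^2=(1-v_k)^2+\frac{(k+1)(k+2)}{24}x_{k+1}^2 .$$
Direct evaluation gives positive iterates with the following rounded values.

| $k$ | 2 | 5 | 10 | 15 | 20 | 22 |
|---|---|---|---|---|---|---|
| $x_k$ | 0.5683 | 0.2509 | 0.0921 | 0.0438 | 0.0250 | 0.0207 |
| $v_k$ | 0.7158 | 0.4246 | 0.2256 | 0.1469 | 0.1077 | 0.0972 |

Here $r_{21}/\alpha_{21}=8x_{22}/\sqrt3\approx0.095$, so the inequalities in (4.4) are strict at $k=22$. By continuity, for large $\kappa$ the first 22 iterates remain positive and (4.4) holds at $k=22$.

Assume that (4.4) holds for some $k<N$, and write $\alpha=\alpha_k$, $v=v_k$. All arguments of $h$ below are at least $\bar r:=\alpha v/3\ge\sqrt{3\delta}$. First,
$$y_k\ge(1-\alpha)h(\bar r)+3\bar r\ge\bar r+h(\bar r).$$
Second, $h(r)/r^3$ is non-increasing by (4.3), and $(1-\alpha)(\alpha_{k-1}/\alpha)^3\le1$. Hence
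$$y_k\le h(\tfrac32\alpha v)+\alpha v\le h(\tfrac43\alpha v)+\tfrac43\alpha v .$$
Thus $x_{k+1}=h(r_k)$ with $\frac13v\le r_k/\alpha\le\frac43v$. Finally,
$$(1-v_{k+1})^2-(1-v)^2=\tfrac14a_kr_k^2\le2v^2 .$$
This gives $v\ge v_{k+1}\ge v-\frac{10}9v^2\ge\frac89v$ and $1/v_{k+1}\le1/v+\frac54$. So (4.4) holds for $k+1$. □

## 5 Slow initial stage

To delay convergence, we must keep the potential nearly constant. This requires $v_k$ to stay far from $x^*$, while strong convexity forces $x_k$ to approach $x^*$. Since $x_k$ is essentially an average of the earlier points $v_i$, the vector $v_k$ has to rotate quickly.

We let it rotate into new directions all the time. Old linearizations of $f$ are then nearly orthogonal to the current position, so the gradients can decrease without violating convexity.

We take $L=1$ and treat both schemes together. The resulting function depends on the scheme.

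**1. Parameters.** Let $N$ be the number of iterations. Put
$$m=\lceil\mu N^{13/18}\rceil,\qquad\sigma=c_*N^{-7/3},\qquad t_k=A_k/A_m .$$
For $1\le t\le t_N$ define
$$\theta(t)=\lambda t^{2/5},\qquad\omega=\theta',\qquad\varepsilon(t)=\frac{t^{-1/5}+(t/t_N)^{1/10}}{\sqrt\lambda},\qquad\varrho(t)=\rho\exp\left(-\frac12\int_1^t\frac{\varepsilon(\tau)}\tau\,d\tau\right).$$
A subscript $k$ on a scalar function denotes its value at $t_k$.

We choose $\lambda$ large, $\rho$ small, $\mu$ large, $c_*$ small and $N$ large, in this order. The first four are absolute constants. In this section, $o(1)$ denotes a scalar or vector that this choice makes as small as we wish, uniformly in all indices. The constants in $O_\lambda(\cdot)$ may depend on $\lambda$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on any of the five parameters.

Since $\theta_N\asymp\lambda\mu^{-6/5}N^{1/3}$, we can ensure that
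$$\frac{\theta_N^3}{\rho N}\le\frac1{\lambda^2},\qquad\frac{\sigma A_N}{\theta_N^2}\le\frac{\rho^2}\lambda .$$
Put $\eta=1/(\lambda\theta_N)$. Then $\varepsilon=o(1)$, $\varrho=(1+o(1))\rho$, and for $m\le k\le N$,
$$\frac{\theta_k}k\lesssim\rho\eta^2,\qquad\frac1{\theta_k}+\eta\theta_k=o(\varepsilon_k),\qquad\frac{\sigma A_m}{\theta_k^2}=o\!\left(\frac{\rho^2\varepsilon_k}{t_k}\right). \tag{5.1}$$
Note also that $\sigma A_m\to0$ as $N\to\infty$.

**2. The spiral.** Let $\zeta$ be a smooth curve in a Hilbert space $\mathcal H$ with $\langle\zeta(a),\zeta(a')\rangle=e^{-(a-a')^2/2}$. For example, take the translates of a suitable Gaussian in $L^2(\mathbb R)$. With $\phi=a-a'$, differentiation gives
$$\langle-\zeta''(a),\zeta(a')\rangle=(1-\phi^2)e^{-\phi^2/2},\qquad\langle-\zeta'''(a),\zeta'(a')\rangle=(3-6\phi^2+\phi^4)e^{-\phi^2/2}. \tag{5.2}$$

We work in $\mathbb R\mathbf e\oplus\mathcal H$, where $\mathbf e$ is a unit vector, and take $x_0=\mathbf e$. At the end we restrict everything to the span of the $O(N)$ vectors that occur in the trajectory. Define
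$$z(t)=\frac\varrho\omega\,\zeta(\theta),\qquad v(t)=z'(t),\qquad w=\|v-\mathbf e\|=\sqrt{1+\|v\|^2},$$
$$G(t)=-\frac{d}{dt}\nabla d(v(t))=-6(wv)'+6w'\mathbf e .$$

Each differentiation of a scalar coefficient costs a factor $O(1/t)=O(\omega/\theta)$. Also $\|v\|^2=\varrho^2+((\varrho/\omega)')^2$. Hence
$$\begin{gathered}v=\varrho\zeta'(\theta)+O(\rho/\theta),\qquad(\|v\|^2)'=-(1+o(1))\rho^2\varepsilon/t,\\
G=-6w\varrho\omega\,\zeta''(\theta)+O(\rho/t),\qquad G'=-6\rho\omega^2(\zeta'''(\theta)+o(1)),\\
\langle G,\mathbf e\rangle=O(\rho^2/t),\qquad\langle G',\mathbf e\rangle=O(\rho^2/t^2).\end{gathered} \tag{5.3}$$
In particular, $\|G\|\asymp\rho\theta/t$, and
$$\langle G,v\rangle=-3\left(w+\frac{\|v\|^2}w\right)(\|v\|^2)'=(3+o(1))\frac{\rho^2\varepsilon}t . \tag{5.4}$$

**3. The trajectory.** Each iteration will see a quadratic function of the form
$$\psi_p(x)=\langle p,x\rangle+\tfrac\sigma2\|x\|^2,$$
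up to an additive constant. We use two such functions to bring the scheme onto the spiral at iteration $m$.

Let $S(t)$, $0\le t\le1$, be the piecewise linear curve with nodes
$$S(0)=0,\qquad S(1/\lambda)=-6(1-1/\lambda)\mathbf e+\rho q,\qquad S(1)=\nabla d(v(1)),$$
where $q\in\mathcal H$ and $\|q\|=O_\lambda(1)$. Then
$$V(t):=(\nabla d)^{-1}(S(t))=\mathbf e+\frac{S(t)}{\sqrt{6\|S(t)\|}}=\nu(t)\mathbf e+\rho V_1(t)+O_\lambda(\rho^2).$$
Here $\nu$ depends only on $\lambda$, decreases strictly from 1 to 0, and is at most $1/\lambda$ on $[1/\lambda,1]$. Thus $b:=\int_0^1\nu$ lies in $(0,2/\lambda)$. The vector $V_1(t)\in\mathcal H$ is affine in $q$, with a positive scalar coefficient for $0<t<1$. So we can fix $q$ by the equation $\rho\int_0^1V_1=z(1)$.

The two values of $-S'$ are
$$P'=6(\lambda-1)\mathbf e+O_\lambda(\rho),\qquad P''=\frac6{\lambda-1}\mathbf e+O_\lambda(\rho). \tag{5.5}$$
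Let $n$ be the first index with $t_n\ge1/\lambda$. We generate $x_1,\dots,x_n$ by running the scheme on $\psi_{p'}$, where $p'=P'/A_m$. We then generate $x_{n+1},\dots,x_m$ by running it on $\psi_{p''}$, where $\|A_mp''-P''\|\le1$. For $k\ge n$, we always take $\hat x_k=u_{k+1}$ in scheme $\mathcal B$. This choice is justified in Step 5.

Since $\sigma A_m\to0$, these iterates remain bounded as $N\to\infty$, and all cubic steps have length $O_\lambda(m^{-3/2})$. We require $v_m=v(1)$, that is,
$$A_mp''=\frac1{1-t_n}\left(\nabla d(v_n)-S(1)-\sigma\sum_{k=n}^{m-1}a_ku_{k+1}\right).$$
The right-hand side is continuous in $p''$ and equals $P''$ up to an error that tends to zero uniformly. Brouwer's theorem, applied in the span of $\mathbf e$, $q$ and $v(1)$, gives a solution. For this solution, up to errors tending to zero as $N\to\infty$,
$$v_k=V(t_k),\qquad x_k=\frac1{t_k}\int_0^{t_k}V(t)\,dt,\qquad 1\le k\le m. \tag{5.6}$$

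The comparisons made by $\mathcal B$ for $k<n$ do not affect (5.6). Indeed, these iterates lie on one ray from $x_0$, along which $\psi_{p'}$ decreases. The points $v_k$ advance along this ray, and so do their averages
$$\bar x_1=x_0,\qquad \bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_kv_k .$$
Whichever point is selected, $x_k$ stays ahead of $\bar x_k$, and its lead grows by at most two cubic steps per iteration. The total lead is $O_\lambda(m^{-1/2})$.

For $m\le k\le N$ we now prescribe $v_k=v(t_k)$. By (2.1), this determines $g_{k+1}$: the vector $G_{k+1}:=A_mg_{k+1}$ is the mean of $G$ over $[t_k,t_{k+1}]$. Put
$$u_{k+1}=y_k-\frac{g_{k+1}}{\|g_{k+1}\|^{1/2}},\qquad p_{k+1}=g_{k+1}-\sigma u_{k+1}.$$
Then $u_{k+1}$ is the cubic step from $y_k$ for $\psi_{p_{k+1}}$, and the gradient there is $g_{k+1}$. In scheme $\mathcal B$, the point $x_{k+1}$ is obtained by a second, shorter step for the same quadratic.

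By (5.1), $r_k\lesssim\rho\eta/k$, and $\theta$ changes by $O(\eta)$ per iteration. Therefore
$$t_{k+1}x_{k+1}-t_kx_k=z(t_{k+1})-z(t_k)+O(\rho\eta)(t_{k+1}-t_k).$$
By (5.6), $\|x_m-z(1)-b\mathbf e\|\le\rho/\lambda^2$. Summing, we get
$$x_k=\frac{\varrho_k}{\omega_kt_k}\zeta(\theta_k)+\frac b{t_k}\mathbf e+O\!\left(\rho\eta+\frac\rho{\theta_k^2}\right),\qquad m\le k\le N. \tag{5.7}$$
The same formula holds for $u_k$ when $k>m$. In particular, $\|u_k\|\lesssim1/\theta_k$.

Let $j,k>m$, $i=\min\{j,k\}$ and $\phi=\theta_j-\theta_k$. From (5.2), (5.3) and (5.7),
$$\langle G_j,u_k\rangle=\frac{6w_j\varrho_j\varrho_k\omega_j}{\omega_kt_k}(1-\phi^2)e^{-\phi^2/2}+o\!\left(\frac{\rho^2\varepsilon_i}{t_i}\right). \tag{5.8}$$
Indeed, we estimate the contribution of $b\mathbf e/t_k$ by the last line of (5.3), and all other errors by the Cauchy–Schwarz inequality. Since $\theta/t$ decreases, their sum is $O(\rho^2t_i^{-1}(\theta_i^{-1}+\eta\theta_i))$, and (5.1) applies.

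Put $U=6w\varrho^2$. For $m\le k<N$, let $\tilde G=G_{k+1}$; if $k>m$, we also allow $\tilde G=G_k$. Then $\tilde G=G(t_k)+O(\rho\omega_k\eta)$. The same computation, together with (5.4), gives
$$\langle\tilde G,x_k-v_k\rangle=\frac{U_k-(3+o(1))\rho^2\varepsilon_k}{t_k}>0. \tag{5.9}$$

**4. Consistency with convexity.** Define numbers $\varphi_k$, $m<k\le N$, by
$$\varphi_N=\frac{U_N-\rho^2\varepsilon_N}{t_N},\qquad\varphi_{k+1}-\varphi_k=\tfrac12\langle G_k+G_{k+1},u_{k+1}-u_k\rangle. \tag{5.10}$$
The value of $f$ at $u_k$ will be $\varphi_k/A_m$.

We have $u_{k+1}-u_k=\alpha_k(v_k-x_k)+O(\rho\eta/k)$. So (5.9) and (5.1) give
$$\varphi_k-\varphi_{k+1}=\frac{\alpha_k}{t_k}\left(U_k-(3+o(1))\rho^2\varepsilon_k\right).$$
Since $U'=-(6+o(1))\rho^2\varepsilon/t$, the numbers $B_k=U_k/t_k-\varphi_k$ satisfy
$$B_k-B_{k+1}=(9+o(1))\,\alpha_k\rho^2\varepsilon_k/t_k .$$
On the other hand, $0.9\,\varepsilon/t^2\le-(\varepsilon/t)'\le1.2\,\varepsilon/t^2$. Summing backward from $N$, we get $\rho^2\varepsilon_k/t_k\le B_k\le11\rho^2\varepsilon_k/t_k$. With (5.8), this yields
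$$\varphi_k=(6+o(1))\frac{\rho^2}{t_k},\qquad\langle G_k,u_k\rangle-\varphi_k\ge(1-o(1))\frac{\rho^2\varepsilon_k}{t_k}. \tag{5.11}$$

Consider the affine functions
$$\ell_k(x)=\frac{\varphi_k}{A_m}-\frac\sigma2\|u_k\|^2+\langle p_k,x-u_k\rangle,\qquad m<k\le N.$$

**Lemma 4** *For $m<j,k\le N$, we have $\ell_k\ge\ell_j$ on the ball of radius $c_0\rho/k$ around $u_k$, where $c_0\in(0,1]$ does not depend on the parameters. Moreover, $\ell_k(0)\le0$.*

**Proof:** The last claim follows from (5.11) and (5.1), because
$$A_m\ell_k(0)=\varphi_k-\langle G_k,u_k\rangle+\tfrac12\sigma A_m\|u_k\|^2 .$$
Put $\Delta=\varphi_k-\varphi_j-\langle G_j,u_k-u_j\rangle$. The first claim is equivalent to
$$\Delta-\tfrac12\sigma A_m\|u_k-u_j\|^2\ge\frac{c_0\rho}k\,A_m\|p_k-p_j\|. \tag{5.12}$$

Assume first that $|\theta_j-\theta_k|\ge\frac12$. The function $(1-\phi^2)e^{-\phi^2/2}$ is less than $\frac23$ for $\frac12\le|\phi|\le1$, and there $\omega_j/\omega_k=1+o(1)$. For $|\phi|\ge1$ it is non-positive. Hence, by (5.8) and (5.11),
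$$\Delta\ge(2-o(1))\frac{\rho^2}{t_k}+(1-o(1))\frac{\rho^2\varepsilon_j}{t_j}\ge\frac{\rho^2\varepsilon_i}{2t_i},\qquad i=\min\{j,k\}.$$
Also $\|u_k-u_j\|\lesssim1/\theta_i$ and $A_m\|p_k-p_j\|\lesssim\rho\theta_i/t_i$. By (5.1), the other two terms of (5.12) are $o(\rho^2\varepsilon_i/t_i)$.

Assume now that $|\theta_j-\theta_k|<\frac12$. Put $\Gamma=\rho\omega_k^2t_k\alpha_k$. For consecutive indices between $j$ and $k$, (5.3) and (5.7) give
$$\begin{gathered}G_{i+1}-G_i=-6\Gamma(\zeta'''(\theta_i)+o(1)),\qquad\langle G_{i+1}-G_i,\mathbf e\rangle=o(\rho\Gamma),\\
u_{l+1}-u_l=\alpha_k\rho(\zeta'(\theta_l)+o(1))-\frac{\alpha_lb}{t_l}\mathbf e .\end{gathered}$$
The second function in (5.2) exceeds $1.3$ for $|\phi|\le\frac12$. Hence $\langle G_{i+1}-G_i,u_{l+1}-u_l\rangle\ge6\alpha_k\rho\Gamma$.

By (5.10), $\Delta$ is a combination of such products with non-negative weights whose sum is $\frac12(k-j)^2$. Therefore $\Delta\ge3(k-j)^2\alpha_k\rho\Gamma$. Further, $\|u_k-u_j\|\lesssim|k-j|\alpha_k$, and $\sigma A_m\alpha_k=o(\rho\Gamma)$ by (5.1). So the second term in (5.12) is $o(\Delta)$, and $A_m\|p_k-p_j\|\lesssim|k-j|\Gamma$. This proves (5.12). □

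It remains to attach the two initial pieces. Put
$$\delta=\frac{c_0\rho}{m+1},\qquad z'=u_{n+1}+\delta\mathbf e,\qquad z''=u_{m+1}+\delta\mathbf e .$$
Let $\ell'$ and $\ell''$ be the affine functions with slopes $p'$ and $p''$ such that $\ell''(z'')=\ell_{m+1}(z'')$ and $\ell'(z')=\ell''(z')$. Define
$$\ell=\max\{\ell',\ell'',\ell_{m+1},\dots,\ell_N\}.$$
For $k\ge2$, we call $y_{k-1},u_k,x_k$ the *marked points of index $k$*. The points $x_0,x_1$ are marked with index 1. The *piece* of index $k$ is $\ell'$ for $k\le n$, $\ell''$ for $n<k\le m$, and $\ell_k$ for $k>m$.

**Lemma 5** *Within distance $c_0\rho/(4N)$ of each marked point, $\ell$ coincides with the piece of the same index. Moreover, $\ell(0)\le0$.*

**Proof:** Extend $\nu$ by zero for $t\ge1$, and put $X(t)=t^{-1}\int_0^t\nu$. This function decreases strictly to zero. By (5.6) and (5.7),
$$x_k=X(t_k)\mathbf e+O_\lambda(\rho),\qquad v_k=\nu(t_k)\mathbf e+O_\lambda(\rho).$$
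For $\frac1{2\lambda}\le t_k\le2$, the marked points of index $k$ are within $o(\delta)$ of each other, and
$$x_k-x_{k+1}=\alpha_k\big[(X-\nu)(t_k)\,\mathbf e+O_\lambda(\rho)\big].$$
On this interval, $X-\nu$ is bounded below by a positive constant depending only on $\lambda$.

Let $\mathcal C$ be the set of vectors of length at least $\delta/2$ whose angle with $\mathbf e$ is at most $\pi/6$. For small $\rho$, the above estimates show the following.

- Marked points of index at most $n$ lie in $z'+\mathcal C$. All other marked points and the origin lie in $z'-\mathcal C$.
- The same is true with $m$ and $z''$ in place of $n$ and $z'$.

By (5.5) and the bound $A_m\|p_j\|\lesssim\rho\lambda$, the slopes $p'-p''$ and $p''-p_j$, $j>m$, also make an angle of at most $\pi/6$ with $\mathbf e$. By Lemma 4, $\ell''(z'')\ge\ell_j(z'')$. Hence, within distance $\delta/4$ of a marked point of index $k$, we have:

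- $\ell'\ge\ell''$ if $k\le n$, and $\ell'\le\ell''$ if $k>n$;
- $\ell''\ge\ell_j$ for all $j>m$ if $k\le m$, and $\ell''\le\ell_{m+1}$ if $k>m$.

Marked points of index $k>m$ are within $o(\rho/k)$ of $u_k$, so Lemma 4 completes the proof of the first claim. Finally, $\ell'(0)\le\ell''(0)\le\ell_{m+1}(0)$, and $\ell_j(0)\le0$ for all $j>m$. □

**5. Smoothing.** From now on $\lambda,\rho,\mu,c_*$ are fixed, and constants may depend on them. All slopes of $\ell$ are $O(1/A_m)=O(N^{-13/6})$.

**Lemma 6** *For large $N$ there is a smooth function $\hat\ell$ that coincides with $\ell$ near every marked point and satisfies*
$$\|\nabla^3\hat\ell\|\le1,\qquad\nabla^2\hat\ell\succeq-N^{-3}I,\qquad\hat\ell\le\ell+N^{-16/5}.$$

**Proof:** Let $\xi$ be a standard Gaussian vector and $\tau=N^{-21/20}$. For a function $F$, put $F_\tau(x)=\mathbb EF(x+\tau\xi)$. The $j$th derivative of $F_\tau$ along a unit vector $h$ equals $\tau^{-j}\mathbb E[F(x+\tau\xi)\mathrm{He}_j(\langle\xi,h\rangle)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Hence, in any dimension,
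$$\|\nabla^jF_\tau(x)\|\lesssim\tau^{-j}\left(\mathbb EF(x+\tau\xi)^2\right)^{1/2},\qquad j\le3. \tag{5.13}$$

The function $\ell_\tau$ is convex. Applying (5.13) with $j=2$ to the directional derivatives of $\ell$, we get $\|\nabla^3\ell_\tau\|\lesssim N^{-1/15}$. The standard bound for the maximum of $N$ Gaussian variables gives
$$0\le\ell_\tau-\ell\lesssim N^{-13/6}\tau\sqrt{\ln N}=o(N^{-16/5}).$$

Put $\bar\delta=c_0\rho/(8N)$. Let $x$ be within $\bar\delta$ of a marked point with piece $\ell_*$. By Lemma 5, $(\ell-\ell_*)(x+\tau\xi)$ is non-negative and is bounded by a sum of at most $N$ terms $\max\{\tau\langle h,\xi\rangle-\bar\delta,0\}$ with unit vectors $h$. Since $\bar\delta/\tau\gtrsim N^{1/20}$, (5.13) shows that $\ell_\tau-\ell$ and its first three derivatives at $x$ decay faster than any power of $1/N$.

For each marked point, take a smooth radial cutoff $\chi_i$ with values in $[0,1]$, equal to 1 near the point and supported in the open ball of radius $\bar\delta$. The first three derivatives of $\chi=1-\prod_i(1-\chi_i)$ are bounded by a polynomial in $N$. Hence $\hat\ell=\ell_\tau+\chi(\ell-\ell_\tau)$ has the required properties. □

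Define
$$f(x)=\hat\ell(x)+\tfrac\sigma2\|x\|^2 .$$
For large $N$, this function is $\frac\sigma2$-strongly convex and has 1-Lipschitz Hessian. Near each marked point it equals, up to a constant, the quadratic used in Step 3. The constant is the same for all indices $k\le n$.

For $n\le k<N$ we have
$$f(u_{k+1})-f(x_k)\le\langle g_{k+1},u_{k+1}-x_k\rangle\le\alpha_k\langle g_{k+1},v_k-x_k\rangle<0 . \tag{5.14}$$
The last inequality follows from (5.5) and (5.6) if $k<m$, and from (5.9) if $k\ge m$. So scheme $\mathcal B$ does select $\hat x_k=u_{k+1}$. Thus the scheme, applied to $f$, produces exactly the prescribed trajectory.

Since $\|g_N\|\lesssim N^{-8/3}$, we have $\|x_0-x^*\|\le1+\|u_N\|+2\|g_N\|/\sigma\le2$. Finally, by (5.11) and Lemmas 5 and 6,
$$f(x_N)\ge f(u_N)-\|g_N\|r_{N-1}\ge\frac{5\rho^2}{A_N},\qquad f^*\le f(0)\le N^{-16/5}.$$
Taking $R=2$, we obtain a problem in $\mathcal P(\kappa)$ for every $\kappa\ge4/\sigma$. We have proved the following statement.

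**Theorem 5** *Let $N$ be large enough and $\kappa\ge CN^{7/3}$. For each of the schemes $\mathcal A$ and $\mathcal B$, there is a problem in $\mathcal P(\kappa)$, of dimension $O(N)$, on which $\mathcal E_N\ge c/N^3$.*

## 6 Exact complexity

We can now combine the upper and lower bounds.

**Theorem 6** *There are absolute constants $c,C,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$.*

*(a) For scheme $\mathcal A$,*
$$\sup_{\mathcal P(\kappa)}\mathcal E_k\asymp\begin{cases}k^{-3},&1\le k\le c\kappa^{3/7},\\ \kappa k^{-8},&k\ge C\kappa^{3/7}.\end{cases}$$

*(b) The worst-case first index $k$ with $x_k\in\mathcal Q$ is $\Theta(\kappa^{1/2})$ for scheme $\mathcal A$ and $\Theta(\kappa^{3/7})$ for scheme $\mathcal B$.*

**Proof:** (a) The upper bounds follow from Lemma 2 and Theorem 1. The lower bounds follow from Theorems 5 and 4, except when $k$ is below an absolute constant $N_0$. For such $k$, take $L=R=x_0=1$ and $f(x)=\frac12\sigma_0x^2$. As $\sigma_0\to0$, the first $N_0$ iterates tend to $x_0$, so a small fixed $\sigma_0$ suffices.

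(b) The condition $x_k\in\mathcal Q$ means that $\mathcal E_k\le\frac12\kappa^{-3}$. The upper bounds follow from Theorems 1 and 2. For the lower bound on $\mathcal A$, apply Theorem 4 with $N=\lfloor c\sqrt\kappa\rfloor$ and $c$ small. For the lower bound on $\mathcal B$, apply Theorem 5 with $N=\lfloor c\kappa^{3/7}\rfloor$ and use the monotonicity of the scheme. □

## 7 Discussion

**1.** The worst-case numbers of iterations needed to enter $\mathcal Q$ compare as follows.

| Method | Iterations | Source |
|---|---|---|
| Scheme $\mathcal A$ | $\Theta(\kappa^{1/2})$ | Theorem 6 |
| Scheme $\mathcal B$ | $\Theta(\kappa^{3/7})$ | Theorem 6 |
| Scheme $\mathcal A$ with scheduled restarts | $O(\kappa^{1/3})$ | [11] |
| Best deterministic second-order method | $\Theta(\kappa^{2/7})$ | [1, 4, 8] |

Thus the conclusion of [11] that $\mathcal B$ is slower than the restarted method is correct. However, $\mathcal B$ improves both on scheme $\mathcal A$ and on the square-root bound for the basic method.

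**2.** It is natural to replace the restart schedule by a test in the style of [16]. One restarts when $f(x_{k+1})>f(x_k)$, or when $\langle\nabla f(x_{k+1}),x_{k+1}-x_k\rangle>0$. On the function of Section 5, scheme $\mathcal A$ triggers neither test for $2\le k<N$.

For $k\ge n$ this is (5.14). For $2\le k<n$, the cubic steps have length $(1+o(1))r$ for a common $r$, except the initial step, which is $\sqrt2$ times longer. The lead of $x_k$ over $\bar x_k$, which bounds its lead over $v_k$, is therefore
$$(1+o(1))\,r\left(\frac{k+3}4+\frac{\sqrt2-1}{A_k}\right)<\frac{0.9\,r}{\alpha_k}.$$
So $x_{k+1}$ is ahead of $x_k$ on the ray. Consequently, scheme $\mathcal A$ with either test, applied from $k=2$ on, still needs $\Omega(\kappa^{3/7})$ iterations in the worst case.

**3.** Restarts also matter for the second-order non-degenerate problems of [11, Section 5]. For $\sigma=\delta=0$, the induction in Theorem 4 continues indefinitely and gives $x_k\gtrsim k^{-2}$. Thus, on $f(x)=\frac16|x|^3$, scheme $\mathcal A$ has residual $\Omega(k^{-6})$, while the basic method converges linearly.

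**4.** Our lower bounds concern these particular schemes, and we have not tried to optimize the constants. We do not describe the worst case inside the window $c\kappa^{3/7}<k<C\kappa^{3/7}$. The spiral also keeps using new directions, and we do not know whether the exponent $3/7$ can be lowered in a fixed dimension. The exponents $8$ and $1/2$ for scheme $\mathcal A$ are already attained in dimension one.

## References

[1] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178 (2019), 327–360.

[2] C. S. Bai. Tight lower bounds under matched high-order Hölder smoothness and uniform convexity. arXiv:2611.05527 (2026).

[3] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022).

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS* (2022).

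[5] P. Dvurechensky, Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022 (2024).

[6] G. N. Grapiglia, Yu. Nesterov. Tensor methods for finding approximate stationary points of convex functions. arXiv:1907.07053 (2019).

[7] D. Kamzolov, D. Pasechnyuk, A. Agafonov, A. Gasnikov, M. Takáč. OPTAMI: Global superlinear convergence of high-order methods. arXiv:2410.04083 (2024).

[8] D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS* (2022).

[9] B. Li, B. Shi, Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.* 34 (2024).

[10] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23 (2013), 1092–1125.

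[11] Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. CORE Discussion Paper (2005); *Math. Program.* 112 (2008), 159–181. Numbering refers to the 2005 version.

[12] Yu. Nesterov. How to make the gradients small. *Optima* 88 (2012), 10–11.

[13] Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108 (2006), 177–205.

[14] Yu. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17 (2017), 527–566.

[15] J. von Neumann, I. J. Schoenberg. Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.* 50 (1941), 226–251.

[16] B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.* 15 (2015), 715–732.

[17] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017), 307–345.

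[18] A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. *Proc. Natl. Acad. Sci. USA* 113 (2016), E7351–E7358.
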